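# A short proof of weak convergence for an inertial projected forward-backward algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholamjiak, Lawanwadeekul, Kankam, Cholamjiak and Jun-on classified clay bricks by means of an inertial projected forward-backward algorithm with linesearch. Their convergence theorem concerns a sum of two convex functions on a Hilbert space, one of which has a gradient that is uniformly continuous on bounded sets. It gives an explicit bound on the iterates and their weak convergence, provided that the inertial parameters are summable, the stepsizes stay away from zero, and the constraint set contains an unconstrained minimizer. We give a short, self-contained proof of this theorem, including termination of the linesearch. One monotone sequence, built from the radii of balls that contain two consecutive iterates, yields both the bound and all the limits needed for convergence. No lemma on recursive inequalities and no closedness property of the subdifferential is used.

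2020 *Mathematics Subject Classification.* 65K05, 90C25, 90C30.

*Key words and phrases.* convex minimization; projected forward-backward algorithm; inertial method; linesearch; weak convergence.

## 1. Introduction

Measuring the compressive strength of a clay brick destroys the brick, so it is useful to predict the strength from other data. Cholamjiak, Lawanwadeekul, Kankam, Cholamjiak and Jun-on [4] train a classifier for this purpose by convex minimization. Each iteration of their algorithm consists of an inertial extrapolation, two forward-backward steps with a common stepsize found by linesearch, and a projection.

Their main result [4, Theorem 3.4] bounds the iterates and shows that they converge weakly to a feasible minimizer. It needs summable inertial parameters, stepsizes bounded away from zero, and an unconstrained minimizer that is feasible. The gradient is assumed to be uniformly continuous on bounded sets. The proof in [4], which is the only one we know, first obtains boundedness from a lemma on two-term recursions. It then shows that the forward-backward residuals vanish, turns them into subgradients tending to zero, and passes to the limit in the graph of the subdifferential.

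The aim of this paper is to prove the theorem without these steps. Given a solution $p$, iterates $x_n$ and inertial parameters $\theta_n$, we follow the quantity
$$R_n=\|x_n-p\|+\theta_n\|x_n-x_{n-1}\|.$$
The ball with centre $p$ and radius $R_n$ contains both $x_n$ and $x_{n+1}$, and therefore $R_{n+1}\le(1+2\theta_{n+1})R_n$. This gives the bound of [4] at once. It also makes $(R_n)$ converge, which forces the objective values after the forward-backward steps down to the minimum. Lower semicontinuity then identifies the weak cluster points.

Section 2 recalls the standard facts that we use and the earlier work. Section 3 contains the algorithm and the complete proof. Section 4 compares the statement and the proof with those of [4], and Section 5 concludes.

## 2. Mathematical Background

Let $H$ be a real Hilbert space and let $\Omega\subseteq H$ be nonempty, closed and convex. Consider the problem
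$$\min_{x\in\Omega}\,(f(x)+g(x)),\tag{2.1}$$
where $f:H\to\mathbb R$ is convex and Fréchet differentiable, and $g:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

For $\alpha>0$, the operator $\operatorname{prox}_{\alpha g}=(I+\alpha\partial g)^{-1}$ is everywhere defined and nonexpansive. The forward-backward operator
$$T_\alpha u=\operatorname{prox}_{\alpha g}(u-\alpha\nabla f(u))$$
is characterized by
$$v=T_\alpha u\iff \frac{u-v}{\alpha}-\nabla f(u)\in\partial g(v).\tag{2.2}$$
By Fermat's rule, its fixed points are the minimizers of $f+g$ over $H$. The projection onto $\Omega$ satisfies
$$\|P_\Omega w-p\|^2+\|P_\Omega w-w\|^2\le\|w-p\|^2\qquad(w\in H,\ p\in\Omega).\tag{2.3}$$
We also use that bounded sequences have weakly convergent subsequences, that closed convex sets are weakly closed, and hence that lower semicontinuous convex functions are weakly lower semicontinuous. These textbook facts [1] are all that we take without proof.

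The iteration $x_{n+1}=T_{\alpha_n}x_n$ is classical when $\nabla f$ is Lipschitz continuous; see Combettes and Wajs [5], and Moudafi and Oliny [9] for an inertial version. In 2016, Bello Cruz and Nghia [3] proved weak convergence without the Lipschitz condition, using a linesearch that goes back to Tseng [12]. In 2017, Salzo [11] treated iterates and objective values together for several linesearches in variable metrics. The two-step linesearch below is taken in [4] from the 2019 paper of Kankam, Pholasa and Cholamjiak [8]. The product bound in Theorem 3.4 originates in a 2020 lemma of Hanjing and Suantai [7, Lemma 5].

## 3. Main Theorem

Throughout this section, $f$, $g$ and $\Omega$ are as in Section 2, the gradient $\nabla f$ is uniformly continuous on bounded sets, and
$$S:=\Omega\cap\operatorname*{argmin}_H(f+g)\neq\emptyset.$$
We write $G=f+g-\min_H(f+g)$. Thus $G\ge0$, and $G$ vanishes exactly at the minimizers.

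**Linesearch 3.1.** Fix $\sigma>0$, $\tau\in(0,1)$ and $\delta\in(0,1/4]$.

**Input.** A point $y\in H$.

For $\alpha=\sigma,\sigma\tau,\sigma\tau^2,\dots$, compute $z=T_\alpha y$, $w=T_\alpha z$ and
$$s=\|z-y\|+\|w-z\|,\qquad m=\max\{\|\nabla f(z)-\nabla f(y)\|,\ \|\nabla f(w)-\nabla f(z)\|\}.$$

**Output.** The first $\alpha$ for which $\alpha m\le\delta s$.

**Lemma 3.2.** *Let $y\in H$ and $p\in S$.*

1. *If $\alpha m\le\delta s$, then $\|w-p\|^2+2\alpha G(w)\le\|y-p\|^2$.*
2. *Linesearch 3.1 terminates.*

*Proof.* Let $u\in H$, $\alpha>0$ and $v=T_\alpha u$. By (2.2) and the convexity of $f$,
$$\begin{aligned}
g(v)-g(p)&\le\langle\alpha^{-1}(u-v)-\nabla f(u),\,v-p\rangle,\\
f(v)-f(p)&\le\langle\nabla f(v),v-u\rangle+\langle\nabla f(u),u-p\rangle.
\end{aligned}$$
Adding these and using the Cauchy–Schwarz inequality, we get
$$G(v)\le\alpha^{-1}\langle u-v,v-p\rangle+\|\nabla f(v)-\nabla f(u)\|\,\|v-u\|.\tag{3.1}$$

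(1) Add (3.1) for $(u,v)=(y,z)$ and $(u,v)=(z,w)$, and multiply by $2\alpha$. Since $2\langle u-v,v-p\rangle=\|u-p\|^2-\|v-p\|^2-\|v-u\|^2$ and $G(z)\ge0$, we obtain
$$\|w-p\|^2+2\alpha G(w)-\|y-p\|^2\le2\alpha ms-\|z-y\|^2-\|w-z\|^2\le2\delta s^2-\tfrac12s^2\le0.$$

(2) Suppose that $\delta s<\alpha m$ for every trial value, and let $\alpha\to0$ through these values. The gradient is bounded on each ball, because it is uniformly continuous on that bounded convex set. Since $T_\alpha p=p$ and $\operatorname{prox}_{\alpha g}$ is nonexpansive,
$$\|T_\alpha u-p\|\le\|u-p\|+\sigma\|\nabla f(u)-\nabla f(p)\|\qquad(u\in H).$$
So $z$, $w$ and $m$ stay bounded, and $\delta s<\alpha m$ gives $s\to0$. Then $z,w\to y$, so $m\to0$, and the same inequality gives $s/\alpha\to0$. By (3.1),
$$G(z)\le(s/\alpha)\|z-p\|+ms\to0.$$
Lower semicontinuity yields $G(y)=0$. But then $w=z=y$ and $s=m=0$, which contradicts $\delta s<\alpha m$. $\square$

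By Lemma 3.2(2), the following algorithm of [4] is well defined.

**Algorithm 3.3.** Inertial projected forward-backward algorithm with linesearch.

**Initialization.** Choose $x_0,x_1\in H$, $\theta_n\ge0$ and $\eta_n\in[0,1]$. For $n=1,2,\dots$, perform the following steps.

**Step 1.** Put $y_n=x_n+(1-\eta_n)\theta_n(x_n-x_{n-1})$.

**Step 2.** Let $\alpha_n$ be the output of Linesearch 3.1 at $y_n$. Put $z_n=T_{\alpha_n}y_n$ and $w_n=T_{\alpha_n}z_n$.

**Step 3.** Put $x_{n+1}=P_\Omega w_n$.

**Theorem 3.4** ([4, Theorem 3.4]). *Under the assumptions of this section, suppose that $\liminf_{n}\alpha_n>0$ and $\sum_{n}\theta_n<\infty$ in Algorithm 3.3. Then:*

1. *for every $p\in S$ and $n\ge1$,*
$$\|x_{n+1}-p\|\le K\prod_{j=1}^n(1+2\theta_j),\qquad K=\max\{\|x_0-p\|,\|x_1-p\|\};$$
2. *$(x_n)$ converges weakly to a point of $S$.*

*Proof.* Fix $p\in S$, and put
$$R_0=K,\qquad R_n=\|x_n-p\|+\theta_n\|x_n-x_{n-1}\|\quad(n\ge1).$$
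Step 1 gives $\|y_n-p\|\le R_n$. Hence, by (2.3) and Lemma 3.2(1),
$$\|x_{n+1}-p\|^2+\|x_{n+1}-w_n\|^2+2\alpha_nG(w_n)\le R_n^2\qquad(n\ge1).\tag{3.2}$$
So both $x_n$ and $x_{n+1}$ lie within distance $R_n$ of $p$. This also holds for $n=0$, by the choice of $K$. Consequently $\|x_{n+1}-x_n\|\le2R_n$ and
$$R_{n+1}\le(1+2\theta_{n+1})R_n\qquad(n\ge0).$$
In other words, $R_n/\Pi_n$ is nonincreasing, where $\Pi_n=\prod_{j=1}^n(1+2\theta_j)$ and $\Pi_0=1$. Thus $\|x_{n+1}-p\|\le R_n\le K\Pi_n$, which is (1).

The monotone sequence $R_n/\Pi_n\ge0$ converges, and so does $\Pi_n$, because $\sum_n\theta_n<\infty$. Hence $R_n$ has a finite limit. Since
$$0\le R_n-\|x_n-p\|\le2\theta_nR_{n-1}\to0,$$
the sequence $\|x_n-p\|$ has the same limit. Now (3.2) and $\liminf_n\alpha_n>0$ give
$$\|x_{n+1}-w_n\|\to0\qquad\text{and}\qquad G(w_n)\to0.$$

Let $q$ be a weak cluster point of $(x_n)$, say $x_{n_k+1}\rightharpoonup q$. Then $q\in\Omega$, because $x_{n_k+1}\in\Omega$. Also $w_{n_k}\rightharpoonup q$, so $G(q)\le\liminf_kG(w_{n_k})=0$. Therefore $q\in S$.

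Finally, let $q$ and $q'$ be weak cluster points. Both lie in $S$, and $p\in S$ was arbitrary, so
$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$
converges. Taking the limit along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. The bounded sequence $(x_n)$ thus has exactly one weak cluster point, and (2) follows. $\square$

## 4. Discussion

**The statement.** Our $f,g,x_n,y_n,z_n,w_n,\tau$ are the $\wp,\Im,\phi^n,\varphi^n,\psi^n,\omega^n,\theta$ of [4], and Step 1 merges the two inertial formulas given there. We allow $\delta=1/4$, which [4] excludes. We omit its upper bound on the stepsizes, since $\alpha_n\le\sigma$ in any case. Three points in the reading of [4] should be made explicit.

- The condition $S\ne\emptyset$ is implicit in [4], whose proof begins by choosing a point of $S$. Without it, (1) is vacuous and (2) is false. When it holds, $S$ is the solution set of (2.1).
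- The right-hand side of the linesearch test is misprinted in [4]. We use $\delta s$, evaluated at $y_n$, which is the form used in the proof there.
- In [4] the algorithm stops if $z_n=w_n$. A stopped run is an initial segment of ours, so (1) holds for all its iterates, while (2) concerns infinite runs. At a stop, $z_n$ minimizes $f+g$ but need not lie in $\Omega$: take $H=\mathbb R$, $f=g=0$, $\Omega=\{0\}$ and $x_0=x_1=1$. This is why we let the iteration continue.

**What has been removed.** The two proofs compare as follows.

| Task | Proof in [4] | Proof above |
|---|---|---|
| Termination of the linesearch | Quoted from [8] | Proved from (3.1) |
| Product bound | Two-term recursion lemma from [7] | $R_n/\Pi_n$ is nonincreasing |
| Existence of $\lim_n\Vert x_n-p\Vert$ | Asserted; needs a second sequence argument | The same monotone sequence |
| Optimality of cluster points | Vanishing residuals, uniform continuity of $\nabla f$, subgradients tending to zero, and demiclosedness of $\partial(f+g)$ | $G(w_n)\to0$ and lower semicontinuity |

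In particular, the proof of Theorem 3.4 never has to show that $z_n-y_n$ or $w_n-z_n$ tends to zero. Uniform continuity of $\nabla f$ serves only to make the linesearch terminate.

**Sources of the ideas.** Inequality (3.1) is a form of the standard proximal-gradient estimate; see Beck and Teboulle [2, Lemma 2.3] and Bello Cruz and Nghia [3, Proposition 4.1]. Lemma 3.2(1) is inequality (3.6) of [4] with the terms that we do not need discarded. The proof of Lemma 3.2(2) adapts that of [3, Lemma 3.1], with (3.1) in place of demiclosedness. Identifying cluster points through objective values is classical for proximal methods; compare [6, 11]. Division by a convergent product is a usual device for quasi-Fejér sequences, and the last paragraph of the proof of Theorem 3.4 is Opial's argument [10]. Our contribution is the choice of the radius $R_n$ and the resulting reduction of the whole theorem to (3.2).

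## 5. Conclusion

Under the hypotheses of [4], with $S\neq\emptyset$ made explicit, both assertions of its convergence theorem follow from the single inequality (3.2). The first term on its left-hand side controls the radii, which gives the product bound and the convergence of the distances to each solution. The other two terms must then tend to zero, which places every weak cluster point in $S$.
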